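# Liang's information flow formula from a one-dimensional likelihood ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang's closed formula for the information flow from $x_2$ to $x_1$ in an $n$-dimensional stochastic system is proved by expanding one ratio of one-dimensional densities. As in Liang's paper, the flow is defined through an Euler step. The proof uses no determinant, no Fokker–Planck equation and neither of the two entropy rates. The passage to the limit, which earlier derivations assume, is proved. We require the density, and the drift and noise amplitude of $x_1$, to have three continuous derivatives in $x_1$. For a compactly supported density nothing more is needed. Densities that decay exponentially with these derivatives are also covered, provided the coefficients and their derivatives grow polynomially, and either the drift is Lipschitz in $x_1$ or the noise on $x_1$ is uniformly nondegenerate. The property of causality, and the formula for linear systems with a Gaussian state, follow from the definition in a few lines each.

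## I. INTRODUCTION

How much of the uncertainty of one variable is supplied by another? Transfer entropy [1] answers by comparing predictions. Liang and Kleeman [2] answer from the equations of motion: they hold the source variable fixed for an instant and record how the entropy rate of the target changes. The central result of this theory is due to Liang [3, Theorem VI.1]. For the system

$$d\mathbf x=\mathbf F(t;\mathbf x)\,dt+\mathbf B(t;\mathbf x)\,d\mathbf w,\qquad \mathbf x\in\mathbb R^n, \tag{1}$$

with a smooth, compactly supported density $\rho$, the flow from $x_2$ to $x_1$ is

$$T_{2\to1}=-\int_{\mathbb R^n}\rho_{2|1}\frac{\partial (F_1\rho_{\setminus2})}{\partial x_1}\,d\mathbf x+\frac12\int_{\mathbb R^n}\rho_{2|1}\frac{\partial^2 (g_{11}\rho_{\setminus2})}{\partial x_1^2}\,d\mathbf x. \tag{2}$$

Here $\mathbf w$ is a standard Wiener process, $\mathbf B_1$ is the first row of $\mathbf B$, $g_{11}=|\mathbf B_1|^2$, $\rho_{\setminus2}=\int\rho\,dx_2$, and $\rho_{2|1}$ is the conditional density of $x_2$ given $x_1$.

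Three routes to (2) are in the literature. The one in [3] inverts an $n$-dimensional Euler step, expands its Jacobian determinant to second order, computes two entropy rates and subtracts them. A second starts from the Fokker–Planck equation, which removes the determinant [4, 5]. The third, and the shortest we know, is due to Huang and Liang [6, Theorem 2] and to Huang, Liang and Navarra [7, Theorem 1]. They differentiate both entropies by the product rule, cancel a common term, and remove another by conservation of mass.

All three take the passage to the limit for granted. This is explicit in [6, Assumption 4], which postulates that the entropies and the frozen density are differentiable in time and that differentiation commutes with integration.

In this paper we subtract the two entropies before expanding anything. What remains is the logarithm of a ratio of two densities on the line. The cancellation behind this step is that of [6, 7], and we claim no novelty for it. If the evolution of the densities and the passage to the limit are granted, as they are there, the argument is the single display (7). Our contribution is a short proof that grants neither, and whose only outside tool beyond elementary analysis is the Hardy–Littlewood maximal inequality. With its estimates included, it is longer than the conditional calculation in [6, 7]. We know of no earlier proof of (2) from hypotheses on $\rho$, $\mathbf F$ and $\mathbf B$ alone.

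Section II introduces the ratio, and Section III derives the property of causality from it. Formula (2) is proved in Section IV, under the hypotheses stated there. Section V treats linear systems, and Section VI is a summary.

## II. ONE RATIO IN PLACE OF TWO ENTROPIES

Fix the time $t$ and drop it from the coefficients. Write $\mathbf z=(x_3,\dots,x_n)$, which is absent when $n=2$. A prime denotes $\partial/\partial x_1$. Let $\rho_1$ be the density of $x_1$, and set $\rho_{2|1}=0$ where $\rho_1=0$.

An Euler step of length $h$ moves $x_1$ to

$$y=x_1+\delta(\mathbf x),\qquad \delta(\mathbf x)=hF_1(\mathbf x)+\mathbf B_1(\mathbf x)\Delta\mathbf w, \tag{3}$$

where $\Delta\mathbf w\sim N(0,h\mathbf I)$ is independent of $\mathbf x$. Let $p$ be the density of $y$. To freeze $x_2$ at a value $a$, draw $(x_1,\mathbf z)$ from $\rho_{\setminus2}$ and form $x_1+\delta(x_1,a,\mathbf z)$. Let $q(\cdot|a)$ be the density of the result.

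In [3] these densities are written $(\mathscr P\rho)_1$ and $(\mathscr P_{\setminus2}\rho)_1$, and the two entropies after the step are

$$H_1(t+h)=-E\log p(y),\qquad H_{1\setminus2}(t+h)=-E\log q(y|x_2).$$

Both expectations refer to the true law of $(\mathbf x,\Delta\mathbf w)$. We write $E_w$ for the average over $\Delta\mathbf w$ alone. Any jointly measurable version of $q$ may be used, since $\rho$ vanishes almost everywhere on $\{\rho_{\setminus2}=0\}$.

Both entropies start from $H_1(t)$, so the flow is

$$T_{2\to1}=\lim_{h\downarrow0}\frac{E\Lambda}{h},\qquad \Lambda=\log\frac{q(y|x_2)}{p(y)}. \tag{4}$$

This equals $dH_1/dt-dH_{1\setminus2}/dt$ whenever the two rates exist. We shall not need them separately.

To see where (2) comes from, put $L\psi=-(F_1\psi)'+\frac12(g_{11}\psi)''$ and

$$\alpha(x_1)=\int L\rho\;dx_2\,d\mathbf z,\qquad \beta(x_1,x_2)=\int L\rho_{\setminus2}\;d\mathbf z. \tag{5}$$

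The right side of (2) is $E(\beta/\rho_1)$. A change of variable on the line gives

$$p\approx\rho_1+h\alpha,\qquad q\approx\rho_1+h\beta. \tag{6}$$

The ratio $q/p$ is identically 1 at $h=0$, so the displacement from $x_1$ to $y$ has no first-order effect on it. Hence

$$\frac{\Lambda}{h}\to\lambda:=\frac{\beta(x_1,x_2)-\alpha(x_1)}{\rho_1(x_1)},\qquad E\lambda=E\frac{\beta}{\rho_1}-\int\alpha\,dx_1=E\frac{\beta}{\rho_1}. \tag{7}$$

Section IV makes (6) precise and proves (7). Two examples show why this takes an argument.

- If $\rho$ has compact support and $g_{11}=1$, then $y$ leaves the support of $\rho_1$ with positive probability. The quantity $E\log\rho_1(y)$, which is expanded in [3, 4], is then $-\infty$.
- If $y=x_1(1+\Delta w)$ and $\rho_1$ is continuous and positive at 0, then $p$ is unbounded near 0 for every $h$. So (6) need not hold uniformly.

## III. MAPPINGS

The definitions of $p$, $q$ and $\Lambda$ apply to any step $y=\Phi_1(\mathbf x)+\mathbf B_1(\mathbf x)\mathbf w$, with $\mathbf w$ a standard normal vector independent of $\mathbf x$. The flow over such a step is $E\Lambda$, and $\mathbf B_1=0$ gives a deterministic mapping. The causality theorems of [3] can therefore be proved together, before any formula is known.

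**Theorem III.1 (Property of causality).** *Suppose that $y$ has a density and that the law of $y$ given $\mathbf x$ does not depend on $x_2$. Then $\Lambda=0$ almost surely. In particular, provided the one-step densities exist, $T_{2\to1}=0$ for a mapping whose $\Phi_1$ and $\mathbf B_1$ are independent of $x_2$, and for a system (1) whose $F_1$ and $g_{11}$ are independent of $x_2$.*

**Proof.** Both $p$ and $q(\cdot|a)$ arise by averaging the same conditional law against $\rho_{\setminus2}$, so they coincide. For the step (3), that law is $N(x_1+hF_1,\,hg_{11})$. $\square$

## IV. CONTINUOUS-TIME SYSTEMS

### A. Derivation

Write $\langle\mathbf x\rangle=1+|\mathbf x|$. We assume the following.

**(A1)** The $x_1$-derivatives of orders $0,\dots,3$ of $\rho$, $F_1$ and $\mathbf B_1$ are continuous. Those of $\rho$ are $O(e^{-c|\mathbf x|})$, and those of $F_1$ and $\mathbf B_1$ are $O(\langle\mathbf x\rangle^N)$, for some $c>0$ and $N\ge1$.

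**(A2)** Either $F_1'$ is bounded or $\inf g_{11}>0$.

Remark: For compactly supported $\rho$, the setting of [3], only the continuity in (A1) is required. Indeed, multiply $F_1$ and $\mathbf B_1$ by a smooth cutoff equal to 1 near a cube containing the support. This changes neither $\Lambda$ nor the right side of (2), and the other conditions then hold. The noise may be degenerate or absent. The degree of smoothness is left open in [3], and we fix it at three derivatives in $x_1$.

Throughout, $h$ is small, constants $C$ do not depend on $h$, and $R=\log^2(1/h)$. The symbol $\tilde O(\cdot)$ denotes a uniform bound up to a constant times a fixed power of $R$. A quantity is *negligible* if it is $O(h^k)$ for every $k$, and an event is negligible if its probability is. For example, the events $|\mathbf x|>R$ and $|\Delta\mathbf w|>R\sqrt h$ are negligible.

We begin with a crude bound, which lets us discard negligible events.

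**Proposition IV.1.** *Under (A1) and (A2), the densities $p$ and $q$ exist, both entropies at $t+h$ are finite, and $Ee^{|\Lambda|/8}\le C/h$.*

**Proof.** Given $\mathbf x$, the variable $y$ is normal with mean $\mu=x_1+hF_1$ and variance $hg_{11}$. If $\inf g_{11}>0$, then $p\le Ch^{-1/2}$.

If instead $F_1'$ is bounded, then $\mu'\ge\frac12$, so $\mu$ has a density bounded uniformly in $h$. Let $\varphi\in C_c(\mathbb R)$ and let $\varphi^*$ be its Hardy–Littlewood maximal function. Every normal average of $|\varphi|$ centred at $\mu$ is at most $\varphi^*(\mu)$, and $\|\varphi^*\|_2\le C\|\varphi\|_2$ [8, Chapters I and III]. Thus $|E\varphi(y)|\le E\varphi^*(\mu)\le C\|\varphi\|_2$, so $p$ exists and $\|p\|_2\le C$.

Both arguments apply to $q(\cdot|a)$, uniformly in $a$. Hence $\int f^2$ and $\int(1+v^2)f(v)\,dv$ are at most $D$, where $D=C/h$ for $f=p$ and $D=C\langle a\rangle^{2N}/h$ for $f=q(\cdot|a)$. By Cauchy–Schwarz,

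$$\int f\,e^{|\log f|/2}\le\int f^{3/2}+\int f^{1/2}\le3\sqrt D. \tag{8}$$

This bounds $Ee^{|\log p(y)|/2}$. For $U=e^{|\log q(y|x_2)|/4}$, Cauchy–Schwarz passes from the true law to the frozen one:

$$(EU)^2\le\int\langle x_2\rangle^{N+2}\frac{\rho^2}{\rho_{\setminus2}}\,d\mathbf x\;\cdot\int\langle x_2\rangle^{-N-2}\rho_{\setminus2}\,E_wU^2\,d\mathbf x .$$

The first factor is at most $\int\sup_{x_2}(\langle x_2\rangle^{N+2}\rho)\,dx_1d\mathbf z<\infty$. The second is at most $Ch^{-1/2}$ by (8). Finally, $e^{|\Lambda|/8}\le e^{|\log p(y)|/4}+U$. $\square$

Next comes (6). The expansion (9) below is the beginning of the classical Kramers–Moyal series [9].

**Proposition IV.2.** *Under (A1) and (A2), outside a negligible event,*

$$p(y)=\rho_1(y)+h\alpha(y)+\tilde O(h^{3/2}),\qquad q(y|x_2)=\rho_1(y)+h\beta(y,x_2)+\tilde O(h^{3/2}).$$

**Proof.** Take a smooth, compactly supported $\chi$ equal to 1 on $|\mathbf x|\le2$, and truncate the displacement to

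$$d=\chi(\mathbf x/R)\,\mathbf 1\{|\Delta\mathbf w|\le R\sqrt h\}\,\delta .$$

Then $d,d',d'',d'''$ are bounded by some $\varepsilon=\tilde O(\sqrt h)$.

Fix $a$, $\mathbf z$ and $\Delta\mathbf w$, and let $\psi=\rho_{\setminus2}(\cdot,\mathbf z)$. By (A1), $\psi$ and its first three derivatives are bounded by an integrable function $K(\mathbf z)$. The increasing bijection $u\mapsto v=u+d(u)$ carries $\psi$ to $\psi(u)/(1+d'(u))$. With all functions on the right evaluated at $v$, Taylor's formula gives $u=v-d+dd'+O(\varepsilon^3)$, and then

$$\psi(u)=\psi-d\psi'+dd'\psi'+\tfrac12d^2\psi''+O(K\varepsilon^3),\qquad \frac1{1+d'(u)}=1-d'+dd''+d'^2+O(\varepsilon^3).$$

The product is

$$\psi-(d\psi)'+\tfrac12(d^2\psi)''+O(K\varepsilon^3). \tag{9}$$

Average (9) over $\Delta\mathbf w$ and integrate over $\mathbf z$. For $|a|\le R$, replacing $d$ by $\delta$ in the two middle terms has a negligible effect, because they differ only when $|\Delta\mathbf w|>R\sqrt h$ or $|(v,\mathbf z)|>R$. Now $E_w\delta=hF_1$ and $E_w\delta^2=hg_{11}+h^2F_1^2$. So the frozen density $\tilde q$ built from $d$ satisfies

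$$\tilde q(v|a)=\rho_1(v)+h\beta(v,a)+\tilde O(h^{3/2})\qquad(v\in\mathbb R,\ |a|\le R).$$

For the same reason, $\int|q-\tilde q|\,dv$ is negligible, uniformly in $|a|\le R$. The part of this strip where $|q-\tilde q|>h^2$ therefore has negligible area. The pair $(x_1+d,x_2)$ has a density at most $2\int\sup_{x_1,x_2}\rho\,d\mathbf z$, and it equals $(y,x_2)$ outside a negligible event. This proves the claim for $q$.

For $p$, repeat the argument with $\psi=\rho(\cdot,x_2,\mathbf z)$ and integrate over $x_2$ as well. $\square$

It remains to control the places where $\rho_1$ is small. By (A1),

$$|\alpha(x_1)|+|\beta(x_1,a)|\le C\langle a\rangle^{2N}M(x_1),\qquad M(x_1)=\int\langle\mathbf x\rangle^{2N}\big(\rho+|\rho'|+|\rho''|\big)\,dx_2\,d\mathbf z. \tag{10}$$

The same bound holds when the drift and noise terms in (5) are integrated separately in absolute value. We estimate $M$ by an integration by parts familiar from Gagliardo–Nirenberg inequalities; see, e.g., [10].

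**Proposition IV.3.** *Under (A1), $\int_{\{\rho_1\le\tau\}}M\,dx_1\le C\tau^{1/64}$ for $0\le\tau\le1$. Moreover, $E[\langle x_2\rangle^{2N}M(x_1)/\rho_1(x_1)]<\infty$.*

**Proof.** For $\psi=\rho$ or $\psi=\rho'$, integration by parts in $x_1$ gives

$$\int\frac{\psi'^2}{\sqrt{|\psi|}}\,d\mathbf x\le2\int\sqrt{|\psi|}\,|\psi''|\,d\mathbf x<\infty .$$

(Put $|\psi|+\eta$ under the root on the left and let $\eta\downarrow0$, reading $0/0$ as 0.) Let $S=\{\mathbf x:\rho_1(x_1)\le\tau\}$. For every $k\ge0$, two applications of Cauchy–Schwarz yield

$$\int_S\langle\mathbf x\rangle^k|\psi'|\le C\Big(\int_S\langle\mathbf x\rangle^{2k}\sqrt{|\psi|}\Big)^{1/2}\le C\Big(\int_S\langle\mathbf x\rangle^{4k+n+1}|\psi|\Big)^{1/4}.$$

Since $\int_S\rho\le\sqrt\tau\int\sqrt{\rho_1}\,dx_1$, Cauchy–Schwarz also gives $\int_S\langle\mathbf x\rangle^k\rho\le C_k\tau^{1/4}$. The display turns the exponent $1/4$ into $1/16$ for $\rho'$, and then into $1/64$ for $\rho''$. This is the first claim.

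By Jensen's inequality for the 128th power and (A1), $E[\langle x_2\rangle^{2N}|x_1]\le C\rho_1^{-1/128}$. The expectation in the second claim is thus at most $C\int_{\{\rho_1>0\}}M\rho_1^{-1/128}\,dx_1$. The set $\{\rho_1>1\}$ contributes a finite amount, and the set $\{2^{-j-1}<\rho_1\le2^{-j}\}$ contributes $O(2^{-j/128})$ for each $j\ge0$. $\square$

**Theorem IV.1.** *Let $n\ge2$. Assume (A1) and (A2), or assume that $\rho$ has compact support and that $\rho$, $F_1$, $\mathbf B_1$ and their first three $x_1$-derivatives are continuous. Then the limit (4) exists, and*

$$T_{2\to1}=-E\left[\frac1{\rho_1}\int\frac{\partial(F_1\rho_{\setminus2})}{\partial x_1}\,d\mathbf z\right]+\frac12E\left[\frac1{\rho_1}\int\frac{\partial^2(g_{11}\rho_{\setminus2})}{\partial x_1^2}\,d\mathbf z\right]. \tag{11}$$

*Equivalently, (2) holds, with both integrals absolutely convergent.*

**Proof.** By the Remark we may assume (A1) and (A2). We prove (7). By (10) and Proposition IV.3, $\lambda$ is integrable and the integrals in (2) converge absolutely. The case $\tau=0$ shows that $\alpha=0$ almost everywhere on $\{\rho_1=0\}$. Hence $E(\alpha/\rho_1)=\int\alpha\,dx_1$, which is zero because $\alpha$ is the derivative of a decaying function. So $E\lambda$ is the right side of (11).

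Let $G$ be the event on which the expansions of Proposition IV.2 hold, $|\mathbf x|\le R$, $|\Delta\mathbf w|\le R\sqrt h$ and $|\Lambda|\le R$. By Propositions IV.1 and IV.2, its complement is negligible. Since $E\Lambda^2\le C/h$, the complement contributes $o(h)$ to $E|\Lambda|$. On $G$ we have $y-x_1=\tilde O(\sqrt h)$. Put $\tau=h^{1/8}$ and split $G$ in two.

*Where $\rho_1(y)>\tau$.* The functions $\rho_1$, $\alpha$, $\beta$ and their first $x_1$-derivatives are $\tilde O(1)$ for $|x_2|\le R$. Proposition IV.2 therefore gives

$$\frac\Lambda h=\frac{\beta(y,x_2)-\alpha(y)}{\rho_1(y)}+\tilde O\Big(\frac{\sqrt h}{\tau^2}\Big)=\lambda+\tilde O(h^{1/4}).$$

The probability of this event tends to 1, because $\rho_1(x_1)>0$ almost surely. Its contribution to $E\Lambda/h$ thus tends to $E\lambda$.

*Where $\rho_1(y)\le\tau$.* The inequality $e^s\ge1+s$ implies $|\Lambda|\le(1+|\Lambda|)\,|e^\Lambda-1|$. By Proposition IV.2 and (10),

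$$|\Lambda|\le(1+R)\,\frac{|q(y|x_2)-p(y)|}{p(y)}=\frac{\tilde O\big(hM(y)+h^{3/2}\big)}{p(y)} .$$

The denominator is the density of $y$, so it cancels in the expectation. As $|y|\le R+1$ on $G$, Proposition IV.3 bounds the contribution to $E|\Lambda|$ by $\tilde O(h\tau^{1/64}+h^{3/2})=o(h)$. $\square$

### B. Properties

Taking $\mathbf B_1=0$ in Theorem IV.1 gives the deterministic formula [3, Theorem IV.1], and taking also $n=2$ gives the original formula of Liang and Kleeman [2]. The property of causality is Theorem III.1, with the densities supplied by Proposition IV.1. The following is [3, Theorem VI.3].

**Theorem IV.2.** *Under the hypotheses of Theorem IV.1, if $g_{11}$ does not depend on $x_2$, then the second term of (11) vanishes.*

**Proof.** The function $\int(g_{11}\rho_{\setminus2})''\,d\mathbf z$ then depends on $x_1$ alone. Like $\alpha$, it integrates to zero and vanishes almost everywhere on $\{\rho_1=0\}$. $\square$

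### C. Application: a gradient system

One example in [3] has $\mathbf F=-\nabla V$, $\mathbf B=\sqrt g\,\mathbf I$ with constant $g>0$, and $\rho\propto e^{-2V/g}$, where

$$V=\tfrac12\big(x_1^2x_2^2+x_2^2x_3^2+x_1^2+x_2^2+x_3^2\big).$$

The support is not compact and the drift is not Lipschitz, but (A1) and (A2) hold. Since $F_1=-x_1(1+x_2^2)$ does not involve $x_3$, Theorems IV.1 and IV.2 give $T_{2\to1}=-EF_1'-E(F_1\rho_1'/\rho_1)$. From $\rho'=(2/g)F_1\rho$ we get $-EF_1'=(2/g)EF_1^2$ and $\rho_1'/\rho_1=(2/g)E(F_1|x_1)$. Thus

$$T_{2\to1}=\frac2g\,E\operatorname{Var}(F_1|x_1)>0 .$$

## V. LINEAR STOCHASTIC SYSTEMS

For a linear system with a Gaussian state, $E\Lambda$ can be evaluated exactly. This gives [3, Theorem VII.1] without Section IV and without induction on the dimension.

**Theorem V.1.** *Let $d\mathbf x=\mathbf A\mathbf x\,dt+\mathbf B\,d\mathbf w$, with $\mathbf A=(a_{ij})$ and $\mathbf B$ constant. Let $\mathbf x(t)$ be Gaussian with a nonsingular covariance matrix $(\sigma_{ij})$. Then, for $i\ne j$,*

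$$T_{j\to i}=a_{ij}\frac{\sigma_{ij}}{\sigma_{ii}} .$$

**Proof.** Relabel so that $(i,j)=(1,2)$. The variable $\xi=y-ha_{12}x_2$ is a function of $(x_1,\mathbf z,\Delta\mathbf w)$ only. If $f$ is its density, then $q(v|a)=f(v-ha_{12}a)$, so $q(y|x_2)=f(\xi)$. Hence $E\Lambda$ is the difference of the entropies of the Gaussian variables $y$ and $\xi$:

$$E\Lambda=\frac12\log\frac{\operatorname{Var}(\xi+ha_{12}x_2)}{\operatorname{Var}\xi}=\frac12\log\left(1+\frac{2ha_{12}\sigma_{12}+O(h^2)}{\sigma_{11}+O(h)}\right).$$

Divide by $h$ and let $h\downarrow0$. $\square$

## VI. SUMMARY

Over one step, the information flow is the mean of $\log(q/p)$, where $q$ and $p$ are the densities of the target with and without the source frozen. If the update of the target ignores the source, the two densities coincide and the flow is zero. For a linear system with a Gaussian state, the mean is half the logarithm of a ratio of variances. In general both densities are first-order perturbations of $\rho_1$, and the unfrozen perturbation has zero mass, so only the frozen one survives.

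This proves Liang's formula, with his Euler-step definition, for every compactly supported density when the data have three continuous derivatives in the target variable, and for noncompact densities under (A1) and (A2). Flows between subspaces and flows in infinite dimensions [5–7] have not been treated.
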